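# An Elementary Proof of the Relative Bound for Kernel Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the excess risk bound of Zwald, Bousquet and Blanchard for uncentered Kernel Principal Component Analysis. The assumptions are theirs: an i.i.d. sample, a bounded kernel with a separable feature space, and a gap after the $d$-th eigenvalue of the covariance operator. The bound is obtained for every sample size and confidence level, with smaller constants. The proof projects partial sums onto a convex set and applies Markov's inequality once. It uses no Rademacher averages, no fixed point equation and no imported concentration inequality.

## 1 Introduction

Kernel-PCA approximates data in a reproducing kernel Hilbert space by a subspace of dimension $d$ fitted to a sample. Its excess risk is the difference between the reconstruction error of this subspace and that of the best subspace of the same dimension.

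Shawe-Taylor, Williams, Cristianini and Kandola [13] obtained bounds of order $n^{-1/2}$ for this problem. Zwald, Bousquet and Blanchard [16, Theorem 7] then proved a faster *relative bound* for bounded kernels whose $d$-th and $(d+1)$-th eigenvalues differ; see also [2]. Their proof estimates Rademacher averages of ellipsoids intersected with balls and bounds the fixed point of a sub-root function. It then calls on the localization theorem of Bartlett, Bousquet and Mendelson [1], which itself rests on symmetrization, peeling and Talagrand's inequality. Reiß and Wahl [11] later found a short deterministic argument for fast rates. However, their inequality does not yield the dependence on the confidence level in the relative bound (see Section 5).

Here we prove the whole relative bound, under the original assumptions, from textbook facts on Hilbert spaces. There are two points. First, the complexity term of [16], an infimum over all ways of cutting a spectrum in two, always dominates the smaller of two explicit terms that involve this spectrum only through its sum. Ellipsoids can therefore be dropped. Second, both explicit terms, together with the correct deviation term, follow from one inequality for sums of random vectors, which is proved by adding the observations one at a time.

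The proof of that inequality borrows the "be the leader" argument of online learning, due to Kalai and Vempala [5], in its regularized form [12]. The idea of drawing tail bounds from such arguments comes from Rakhlin and Sridharan [10]. The geometric lemma that we use is already contained in [16], and we reprove it.

Section 2 fixes the setting. Section 3 proves the inequality for random vectors and notes a consequence for Gram matrices. Section 4 derives the relative bound, and Section 5 compares the argument with earlier ones.

## 2 Preliminaries

### 2.1 Background on Hilbert Spaces

All Hilbert spaces are real. A nonempty closed convex subset of a Hilbert space has a nearest point map, and this map is 1-Lipschitz.

The Hilbert–Schmidt operators on a separable Hilbert space $\mathcal H$ form a separable Hilbert space $\mathrm{HS}(\mathcal H)$. For such operators, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to this space. The orthogonal projector onto a subspace $V$ is written $\Pi_V$, so that $\|\Pi_V\|^2=\dim V$. The eigenvalues $\lambda_j(A)$ of a positive compact operator are listed in non-increasing order, with multiplicity, and padded with zeros if necessary.

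### 2.2 Assumptions and Basic Facts

Let $X,X',X_1,\dots,X_n$ be independent with law $P$. Let $k$ be a positive definite kernel with reproducing kernel Hilbert space $\mathcal H$. We make the same assumption as [16].

**Assumption 1.** *Each function $\varphi_x=k(x,\cdot)$ is measurable, $\mathcal H$ is separable, and $k(X,X)\le M$ almost surely for some $M>0$.*

Put $C_x=\varphi_x\otimes\varphi_x$. Then
$$\langle C_x,C_y\rangle=k^2(x,y),\qquad \langle C_x,\Pi_V\rangle=\|\Pi_V\varphi_x\|^2\in[0,k(x,x)]$$
for every finite-dimensional $V$. Every element of $\mathcal H$ is a pointwise limit of linear combinations of the $\varphi_x$, hence is measurable. By separability, $\varphi_X$ and $C_X$ are Borel random vectors.

The covariance operator $C_1=\mathbb E\,C_X$ is positive and trace-class. Its empirical version is $C_{1,n}=\frac1n\sum_i C_{X_i}$. Let $K_2$ be the integral operator on $L_2(P)$ with kernel $k^2$. We abbreviate
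$$\lambda_j=\lambda_j(C_1),\qquad \mu_j=\lambda_j(K_2),\qquad T=\mathbb E\,k^2(X,X)=\mathbb E\|C_X\|^2 .$$

**Lemma 1.** *Under Assumption 1,*
$$\sum_j\mu_j=T,\qquad \sum_j\mu_j^2=\mathbb E\,k^4(X,X'),\qquad \mathbb E\langle C_X,A\rangle^2\le\mu_1\|A\|^2\quad\text{for all }A\in\mathrm{HS}(\mathcal H).$$

*Proof.* Define $J:\mathrm{HS}(\mathcal H)\to L_2(P)$ by $(JA)(x)=\langle C_x,A\rangle$. By Parseval's identity, its squared Hilbert–Schmidt norm is $T$. Its adjoint is $J^*f=\mathbb E[f(X)C_X]$, so $JJ^*=K_2$. The $\mu_j$ are thus the squared singular values of $J$, which gives the first and third claims. The second is the usual formula for the Hilbert–Schmidt norm of an integral operator. ∎

## 3 General Results on Sums of Random Vectors

### 3.1 A Uniform Inequality

The next theorem takes the place of all the empirical process theory in the original proof.

**Theorem 1.** *Let $Y,Y_1,\dots,Y_n$ be i.i.d. random vectors in a separable Hilbert space, with $\mathbb E\|Y\|^2<\infty$. Fix $L,\eta,t>0$ and let*
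$$\mathcal K=\big\{w:\ \langle Y,w\rangle\le L\ \text{ a.s.},\quad \mathbb E\,e^{\langle Y,w\rangle/L}\le1\big\}.$$
*With probability at least $1-e^{-t}$, every $w\in\mathcal K$ satisfies*
$$\sum_{i=1}^n\langle Y_i,w\rangle\le\frac{\|w\|^2}{2\eta}+e\,\eta\,n\,\mathbb E\|Y\|^2+Lt. \tag{1}$$

*Proof.* The set $\mathcal K$ contains $0$, is convex, and is closed by Fatou's lemma. For $0\le i\le n$ put $S_i=Y_1+\dots+Y_i$ and
$$F_i(w)=\langle S_i,w\rangle-\frac{\|w\|^2}{2\eta}=\frac{\|\eta S_i\|^2-\|w-\eta S_i\|^2}{2\eta}.$$
The maximum $Z_i$ of $F_i$ on $\mathcal K$ is attained at the point $w_i\in\mathcal K$ nearest to $\eta S_i$. Hence $Z_0=0$, $\|w_i-w_{i-1}\|\le\eta\|Y_i\|$, and
$$Z_i=F_{i-1}(w_i)+\langle Y_i,w_i\rangle\le Z_{i-1}+\langle Y_i,w_i\rangle. \tag{2}$$

Since $\mathcal K$ has a countable dense subset, almost surely $\langle Y_i,w\rangle\le L$ for all $w\in\mathcal K$ at once. The exponential function is $e$-Lipschitz on $(-\infty,1]$, so
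$$e^{\langle Y_i,w_i\rangle/L}\le e^{\langle Y_i,w_{i-1}\rangle/L}+\frac{e\eta}{L}\|Y_i\|^2 .$$
Given $Y_1,\dots,Y_{i-1}$, the vector $w_{i-1}$ is a fixed element of $\mathcal K$. The right side therefore has conditional expectation at most $1+a$, where $a=e\eta\,\mathbb E\|Y\|^2/L$. By (2) and induction,
$$\mathbb E\,e^{Z_n/L}\le(1+a)^n\le e^{na}.$$
Markov's inequality gives $Z_n\le L(na+t)$ with probability at least $1-e^{-t}$, which is (1). ∎

### 3.2 Sums of Eigenvalues

Theorem 1 also gives the localized upper bound on eigenvalue sums in [16, Theorem 5, inequality (4)], with the explicit complexity term displayed there. Recall that $C_{1,n}$ has the same nonzero eigenvalues as the normalized Gram matrix $(k(X_i,X_j)/n)_{i,j}$. Here and below, $h$ ranges over the nonnegative integers.

**Corollary 1.** *Under Assumption 1, let $1\le d\le\dim\mathcal H$ be an integer and let $\alpha,t>0$. With probability at least $1-e^{-t}$,*
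$$\sum_{j\le d}\lambda_j(C_{1,n})-(1+\alpha)\sum_{j\le d}\lambda_j\le\inf_{h\ge0}\Bigg\{(1+\alpha^{-1})\frac{M(3h+2t)}{n}+3\sqrt{\frac dn\sum_{j>h}\mu_j}\Bigg\}.$$

This corollary is not used in the sequel. It is proved in Appendix A.

## 4 Application to Kernel-PCA

Let $\mathcal V_d$ be the set of $d$-dimensional subspaces of $\mathcal H$. The true and empirical reconstruction errors of $V\in\mathcal V_d$ are
$$R(V)=\mathbb E\|\varphi_X-\Pi_V\varphi_X\|^2=\operatorname{tr}C_1-\langle C_1,\Pi_V\rangle,\qquad R_n(V)=\operatorname{tr}C_{1,n}-\langle C_{1,n},\Pi_V\rangle .$$
Kernel-PCA returns a minimizer $\widehat V$ of $R_n$ over $\mathcal V_d$, with ties broken arbitrarily. Let $V^*$ be the span of the first $d$ eigenvectors of $C_1$, and set
$$\gamma=\lambda_d-\lambda_{d+1},\qquad D_V=\Pi_V-\Pi_{V^*},\qquad \mathcal E(V)=R(V)-R(V^*)=-\langle C_1,D_V\rangle .$$

### 4.1 Excess Error and Distance

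The following estimate is known. It appears within the proof of [16, Lemma 3], and in [15, Lemma 4.2] and [11, Section 2.2].

**Lemma 2.** *Under Assumption 1, if $\gamma>0$, then every $V\in\mathcal V_d$ satisfies*
$$\|D_V\|^2\le2\min\{d,\ \mathcal E(V)/\gamma\}.$$

*Proof.* Let $(\psi_j)$ be an orthonormal eigenbasis of $C_1$ that begins with the $d$ leading eigenvectors. The numbers $q_j=\|\Pi_V\psi_j\|^2$ lie in $[0,1]$ and sum to $d$. Thus
$$s:=\sum_{j\le d}(1-q_j)=\sum_{j>d}q_j\le d .$$
We have $\|D_V\|^2=2d-2\sum_{j\le d}q_j=2s$, while
$$\mathcal E(V)=\sum_{j\le d}\lambda_j(1-q_j)-\sum_{j>d}\langle\psi_j,C_1\psi_j\rangle\,q_j\ge\lambda_d\,s-\lambda_{d+1}s=\gamma s.\qquad∎$$

### 4.2 Relative Bound

We can now prove the main result.

**Theorem 2.** *Under Assumption 1, let $d\ge1$ be such that $\gamma=\lambda_d-\lambda_{d+1}>0$, and put $B_d=2\sqrt{\mathbb E\,k^4(X,X')}/\gamma$. For all $n\ge1$ and $t>0$, with probability at least $1-e^{-t}$,*
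$$R(\widehat V)-R(V^*)\le\min\Bigg\{\frac{44\,T}{n\gamma},\ 7\sqrt{\frac{dT}{n}}\Bigg\}+\frac{t(6M+8B_d)}{n}, \tag{3}$$
*and consequently*
$$R(\widehat V)-R(V^*)\le\inf_{h\ge0}\Bigg\{\frac{44\,B_d\sqrt h}{n}+10\sqrt{\frac dn\sum_{j>h}\mu_j}\Bigg\}+\frac{t(6M+8B_d)}{n}. \tag{4}$$

Since $\sqrt h\le h$ for integers $h\ge0$, inequality (4) implies term by term the conclusion of [16, Theorem 7], which reads
$$R(\widehat V)-R(V^*)\le705\inf_{h\ge0}\Bigg\{\frac{B_d\,h}{n}+4\sqrt{\frac dn\sum_{j>h}\mu_j}\Bigg\}+\frac{t(22M+27B_d)}{n}. \tag{5}$$

*Proof.* We apply Theorem 1 in $\mathrm{HS}(\mathcal H)$ with
$$Y=2C_X-C_1,\qquad Y_i=2C_{X_i}-C_1,\qquad L=3M+4B_d .$$
For every $A\in\mathrm{HS}(\mathcal H)$,
$$\mathbb E\langle Y,A\rangle^2=4\,\mathbb E\langle C_X,A\rangle^2-3\langle C_1,A\rangle^2\le4\,\mathbb E\langle C_X,A\rangle^2 .$$
Summing over an orthonormal basis gives $\mathbb E\|Y\|^2\le4T$.

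*Step 1: every $D_V$ belongs to $\mathcal K$.* Let $U=\langle Y,D_V\rangle$. Almost surely $\langle C_X,D_V\rangle$ is a difference of two numbers in $[0,M]$, so $|U|\le3M\le L$. Moreover $\mathbb E\,U=-\mathcal E(V)$, and Lemmas 1 and 2 give
$$\mathbb E\,U^2\le4\mu_1\|D_V\|^2\le\frac{8\mu_1}{\gamma}\,\mathcal E(V)\le4B_d\,\mathcal E(V)\le L\,\mathcal E(V).$$
As $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbb E\,e^{U/L}\le1$.

*Step 2: proof of (3).* Because $\widehat V$ minimizes $R_n$,
$$\sum_{i=1}^n\langle Y_i,D_{\widehat V}\rangle=2n\big(R_n(V^*)-R_n(\widehat V)\big)+n\,\mathcal E(\widehat V)\ge n\,\mathcal E(\widehat V).$$
Combine this with (1), Lemma 2 and $4e<11$. For any fixed $\eta>0$, with probability at least $1-e^{-t}$,
$$n\,\mathcal E(\widehat V)\le\frac1\eta\min\big\{d,\ \mathcal E(\widehat V)/\gamma\big\}+11\,\eta\,nT+Lt .$$
Note that $T>0$, since $\lambda_d>0$. The choices $\eta=2/(n\gamma)$ and $\eta=\sqrt{d/(11nT)}$ give, respectively,
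$$\mathcal E(\widehat V)\le\frac{44\,T}{n\gamma}+\frac{2Lt}{n}\qquad\text{and}\qquad\mathcal E(\widehat V)\le2\sqrt{\frac{11\,dT}{n}}+\frac{Lt}{n}.$$
Both right sides are deterministic, so we select the better $\eta$ in advance and need no union bound. As $2\sqrt{11}<7$, this proves (3).

*Step 3: proof of (4).* Fix $h\ge0$. One of the sums $\sum_{j\le h}\mu_j$ and $\sum_{j>h}\mu_j$ is at least $T/2$. If it is the first, the Cauchy–Schwarz inequality and Lemma 1 give
$$T\le2\sqrt h\,\Big(\sum_j\mu_j^2\Big)^{1/2}=\gamma B_d\sqrt h,\qquad\text{so}\qquad\frac{44\,T}{n\gamma}\le\frac{44\,B_d\sqrt h}{n}.$$
If it is the second, then $7\sqrt2<10$ gives
$$7\sqrt{\frac{dT}{n}}\le10\sqrt{\frac dn\sum_{j>h}\mu_j}.$$
In either case the minimum in (3) is at most the expression in braces in (4). ∎

## 5 Discussion

From the proof in [16] we keep the Hilbert–Schmidt formulation and the observation that a gap bounds the variance of the excess loss by a multiple of its mean (Lemma 2 and Step 1). The ellipsoid estimate, the sub-root lemma and the localization theorem of [1], including Talagrand's inequality, are all replaced by Theorem 1 and the two cases of Step 3.

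The closest short argument is that of Reiß and Wahl [11, Proposition 2.2], to whom the minimum of a slow and a fast rate in (3) should be credited. With $\Delta=C_{1,n}-C_1$, they deduce from Lemma 2 and the Cauchy–Schwarz inequality that
$$\mathcal E(\widehat V)\le\min\big\{\sqrt{2d}\,\|\Delta\|,\ 2\|\Delta\|^2/\gamma\big\}. \tag{6}$$
This gives the first term of (3) in expectation. But no tail bound for $\|\Delta\|$, inserted in (6), can give (5), even with larger absolute constants.

To see this, let $d$ be a large perfect square and take the input space $\{0,1,\dots,d\}$. Let $k$ vanish off the diagonal, with $k(0,0)=1$ and $k(j,j)=1/d$ for $j\ge1$. Give mass $d^{-3}$ to $0$ and equal masses to the other points. Then
$$M=1,\qquad\gamma\sim T\sim d^{-2},\qquad B_d\sim2d^{-1/2}.$$
For $n=d^2$ and $t=4\sqrt d\log d$, the choice $h=0$ shows that the right side of (5) is $O(d^{-3/2}\log d)$. On the other hand, the first $\sqrt d$ observations all equal $0$ with probability $d^{-3\sqrt d}>e^{-t}$. On that event $\|\Delta\|\ge d^{-3/2}-d^{-3}$, so the right side of (6) exceeds $1/d$ for large $d$. Passing to $\|\Delta\|$ discards the fact that each observation contributes at most $M/n$ to $\langle C_{1,n},D_V\rangle$. The set $\mathcal K$ retains this information.

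Other analyses work under different hypotheses or with different aims. The refined bounds of [11] concern sub-Gaussian vectors, and those of Milbradt and Wahl [9] assume independent sub-Gaussian Karhunen–Loève coefficients. El Hanchi, Erdogdu and Maddison [3] capture the asymptotic dependence on the distribution, in finite dimension and above a threshold on $n$. Martinez-Taboada and Ramdas [8] obtain data-dependent bounds through the operator norm of $\Delta$. We do not claim to improve on these results in their own settings.

Theorem 1 combines familiar ideas. Rakhlin and Sridharan [10] bound norms of martingales by running projected gradient steps. Lugosi and Neu [7] convert regret bounds into generalization bounds, and Kakade, Sridharan and Tewari [4] use strong convexity in a related way for linear classes. The exponential moment condition defining $\mathcal K$ is the central condition studied in [14]. Kanade, Rebeschini and Vaškevičius [6] avoid Talagrand's inequality for quadratically penalized suprema over general classes, by means of an exponential Efron–Stein inequality. In the linear case treated here, the central condition itself defines a convex set, and the Lipschitz property of the projection onto it is enough.

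## 6 Conclusion

For a bounded kernel with a separable feature space and a gap at the $d$-th eigenvalue, the relative bound for uncentered kernel-PCA follows from a comparison of projectors and a one-step estimate of an exponential moment. The argument also lowers the constants and replaces $h$ by $\sqrt h$ in the complexity term. We have not treated the empirically centered algorithm studied in [2].

## A Proof of Corollary 1

Put $\beta=\alpha/(2+2\alpha)$ and $L=M/\beta=2M(1+\alpha^{-1})$. Fix $h\ge0$ and $\tau>0$. With $J$ as in the proof of Lemma 1, let $W=(J^*J+\tau I)^{1/2}$, an invertible operator on $\mathrm{HS}(\mathcal H)$. We apply Theorem 1 to
$$Y=W^{-1}\big(C_X-(1+\beta)C_1\big)\qquad\text{and}\qquad w_V=W\Pi_V,\quad V\in\mathcal V_d .$$

Let $f=\langle C_X,\Pi_V\rangle\in[0,M]$ and $m=\mathbb E f=\langle C_1,\Pi_V\rangle$. Then $\langle Y,w_V\rangle=f-(1+\beta)m\le L$ and
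$$\mathbb E\,e^{f/L}\le1+\frac mL+\frac{Mm}{L^2}\le e^{(1+\beta)m/L}.$$
Hence $w_V\in\mathcal K$. We also have $\|w_V\|^2=\mathbb E f^2+\tau d\le Mm+\tau d$. Since $\beta\le1$, expanding the square gives
$$\mathbb E\|Y\|^2\le\mathbb E\|W^{-1}C_X\|^2=\sum_j\frac{\mu_j}{\mu_j+\tau}\le h+\frac1\tau\sum_{j>h}\mu_j .$$

Take $\eta=L/(2n)$ in (1) and divide by $n$. With probability at least $1-e^{-t}$, for all $V\in\mathcal V_d$,
$$\langle C_{1,n},\Pi_V\rangle-(1+2\beta)\langle C_1,\Pi_V\rangle\le\frac{\tau d}{L}+\frac{eL}{2n}\Big(h+\frac1\tau\sum_{j>h}\mu_j\Big)+\frac{Lt}{n}. \tag{7}$$
Choose for $V$ the span of the first $d$ eigenvectors of $C_{1,n}$. We have $2\beta\le\alpha$, and $\langle C_1,\Pi_V\rangle\le\sum_{j\le d}\lambda_j$ by Ky Fan's maximum principle. So the left side of (7) is at least the left side in Corollary 1.

The latter random variable does not depend on $(\tau,h)$. By right-continuity of its distribution function, we may pass to the infimum of the deterministic right side of (7) without loss in probability. The infimum over $\tau$ is
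$$\frac{eLh}{2n}+\sqrt{\frac{2e\,d}{n}\sum_{j>h}\mu_j}+\frac{Lt}{n},$$
and the result follows from $e<3$ and $\sqrt{2e}<3$. ∎
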